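# A Globally Convergent Mini-Batch Proximal Method for Lippmann–Schwinger Image Reconstruction beyond the Born Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Image reconstruction with the Lippmann–Schwinger model leads to a nonconvex problem, which can have spurious minima when the sample delays the wave by a large phase. We show that an explicit reweighting of the data-fidelity term removes them. We consider three-dimensional scattering at one wavenumber, with full angular coverage and an arbitrary bound $M$ on the phase delay per unit length. No smoothness of the sample is assumed, and the voxel size may be a fixed multiple of the wavelength. Every stationary point of the reweighted, constrained total variation problem recovers the sample up to the noise and the regularization bias. When these are small, the stationary point is unique and the Polyak–Łojasiewicz inequality holds on the whole feasible set. We also give a mini-batch proximal method that converges linearly without an initial guess. All constants depend only on $M$, and not on the wavenumber or the number of voxels.

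## 1. Introduction

Optical diffraction tomography recovers a refractive-index map from the waves that a sample scatters under $L$ illuminations. The reconstruction is usually formulated as

$$
\min_{x\in\mathcal C}\ \frac1{2L}\sum_{l=1}^L\|\mathcal H_l(x)-y_l\|^2+\lambda\,\mathrm{TV}(x), \tag{1.1}
$$

where $y_l$ are the measurements, $\mathcal C$ is a convex set, and TV is the total variation. To account for multiple scattering, $\mathcal H_l$ is defined through the Lippmann–Schwinger (LippS) equation. We scale the unknown so that the wave satisfies $\Delta u+k^2u+2kxu=0$, with $x$ supported in the unit ball. To first order, $x$ is then the phase delay per unit length. The Born approximation requires $M=\|x\|_\infty\ll1$, whereas a cell typically delays light by several radians.

Hong, Pham, Yavneh, and Unser [1] developed a mini-batch quasi-Newton proximal method for (1.1). Their bound on the objective gap assumes a Polyak–Łojasiewicz (PL) inequality, and they point out that the LippS terms may have spurious minima. The obstruction is classical. The scattering cross section of a homogeneous ball oscillates as a function of its phase delay [2, Chapter 11], and this cross section is the misfit between the ball and an empty sample. It is therefore natural to ask whether any stable method recovers a strongly scattering sample without a good initial guess.

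The available guarantees leave this question open. The inverse Born series [3, 4] and Landweber-type methods [5] converge in a neighborhood whose size depends on the conditioning of the discretized problem. Frequency continuation [6] needs data at many wavenumbers. Complex geometrical optics solutions [7] give global reconstructions at one wavenumber [8, 9], and a globally convergent iteration for finitely many unknowns [10]. For large $M$, however, they need complex frequencies of size at least $kM$, and the resulting noise bounds grow exponentially in $k$. The high-frequency results [11, 12] keep the potential $2kx$ bounded, so that $M=O(1/k)$. The estimate in [13] allows a fixed refractive index, but its Lipschitz constant grows at least exponentially in $k$.

Two other lines of work are close to our method. Carleman weights yield globally convergent algorithms for several coefficient problems [14, 15]. These use time-dependent data, or smooth coefficients and a truncated model, and to our knowledge give no bounds uniform in $k$ for the present problem. Contrast source inversion [16] and wavefield reconstruction inversion [17] replace the wave equation by a penalty. Symes [18] showed that this relaxation alone does not remove spurious minima.

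## 2. Contributions and Roadmap

We place a Gaussian Carleman weight on the penalty of [16, 17] and prove that one weight, chosen from $M$ alone, works at all large wavenumbers. Our main contributions are as follows.

- We construct a finite-sum data-fidelity term that is within constant factors of the one in (1.1) and has no spurious stationary points. For small noise and regularization, the resulting objective satisfies the PL inequality that is assumed in [1].
- We give a mini-batch proximal method whose expected squared error decreases geometrically to the level of the noise and the regularization bias. It solves no LippS equation.
- We prove that the nonlinear forward map is bi-Lipschitz on bounded voxel images, uniformly in the wavenumber and the number of voxels.

The phase delay may be arbitrarily large, and the sample may change arbitrarily from one voxel to the next. Thus Bragg gratings and waveguides are allowed, and no ray approximation is available. The proof replaces that approximation by a lower bound on the power that a small source radiates through the unknown medium.

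Section 3 introduces the model, and Section 4 presents the objective and the algorithm. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 3. Preliminaries

### 3.1. Notation

Let $B_R\subset\mathbb R^3$ be the ball of radius $R$ about the origin, and let $\Omega=B_1$. Sources and images on $\Omega$ are extended by zero. We write $\|\cdot\|$ for $L^2$ norms and operator norms. For a family $d=(d_l)_{l=1}^L$, we put $\|d\|_L^2=L^{-1}\sum_l\|d_l\|^2$. The Fourier transform is $\hat g(\xi)=\int g(r)e^{-i\xi\cdot r}dr$. For $\tau\ge1$, define

$$
m_\tau(\eta)=\frac1{\sqrt\tau+|\eta|},\qquad [g]_\tau^2=\int m_\tau|\hat g|^2\,d\eta,\qquad \|g\|_*=[g]_1 .
$$

Thus $\|\cdot\|_*$ is an $H^{-1/2}$ norm, the natural norm for tomographic data. We also use the Fourier multipliers

$$
P=-\frac{\Delta+k^2}{2k},\qquad q_\tau=(\tau+P^2)^{-1/2}.
$$

The symbol of $P$ is $p(\xi)=(|\xi|^2-k^2)/(2k)$, and we write $q_\tau(\xi)$ for the symbol of $q_\tau$. Throughout, $k\ge2$. The letter $C$ denotes absolute constants. Constants such as $C_M$ and $C_{M,\tau}$ depend only on their subscripts.

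### 3.2. The Lippmann–Schwinger model

For a compactly supported source $d$, the outgoing wave and its far-field pattern are

$$
Gd(r)=\frac k{2\pi}\int\frac{e^{ik|r-r'|}}{|r-r'|}d(r')\,dr',\qquad Ad(\omega)=\frac k{2\pi}\hat d(k\omega),\quad\omega\in\mathbb S^2 .
$$

We have $PGd=d$. Unless stated otherwise, $G$ acts on $L^2(\Omega)$. For a real $x\in L^\infty(\Omega)$ and an incident wave $e_\theta(r)=e^{ik\theta\cdot r}$, the total field and the data are [19]

$$
u_\theta=e_\theta+G(xu_\theta),\qquad \mathcal H_\theta(x)=A(xu_\theta).
$$

A subscript $l$ stands for the direction $\theta_l$. The far field of a source placed inside the medium is given by $A_x=A(I-xG)^{-1}$. The imaginary part and the symmetry of the kernel of $G$ give

$$
\|Ad\|^2=2\,\mathrm{Im}\langle Gd,d\rangle,\qquad A_xf(-\theta)=\frac k{2\pi}\int fu_\theta . \tag{3.1}
$$

We use Agmon's resolvent estimate [20] in the form

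$$
\|Gd\|_{L^2(B_2)}+k^{-1}\|\nabla Gd\|_{L^2(B_2)}\le C\|d\|,\qquad d\in L^2(\Omega). \tag{3.2}
$$

Moreover, for every $b\in\mathbb R^3$ and compactly supported $f\in L^2$,

$$
\|Af\|^2\le C\,\|f\|\,\big\||r-b|f\big\| . \tag{3.3}
$$

To see this, translate $b$ to the origin and integrate $\partial_t|\hat f(t\omega)|^2$ over $t>k$.

### 3.3. Voxel images

For $0<h\le1$, let $\mathcal X_h$ consist of the real functions that are constant on each cube of the grid $h\mathbb Z^3$ contained in $\Omega$, and zero elsewhere. The transform of $w\in\mathcal X_h$ is a periodic function times a product of three sinc functions, up to a phase. Hence $[-\pi/h,\pi/h]^3$ carries at least the fraction $(2/\pi)^6$ of its energy, and

$$
\|w\|\le Ch^{-1/2}\|w\|_*,\qquad \|w\|_\infty\le h^{-3/2}\|w\|\le Ch^{-2}\|w\|_* . \tag{3.4}
$$

TV may be isotropic or anisotropic. We use only that it is finite, convex, and nonnegative on $\mathcal X_h$.

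## 4. Proposed Mini-Batch Proximal Method

### 4.1. The weighted data-fidelity term

Fix $\tau\ge1$, and set $\rho(r)=e^{\tau|r|^2/2}$ and $\alpha=e^{32\tau}$. We replace (1.1) by

$$
\min_{x\in\mathcal C}\ \Phi(x)=F(x)+\lambda\,\mathrm{TV}(x),\qquad F=\frac1L\sum_l f_l, \tag{4.1}
$$

where $\lambda\ge0$ and

$$
f_l(x)=\frac12\min_{j\in L^2(\Omega)}\Big\{\big\|\rho\,\big(j-x(e_l+Gj)\big)\big\|^2+\alpha^2\|Aj-y_l\|^2\Big\}. \tag{4.2}
$$

Let $\psi$ be the function inside the first norm. Then $Aj=\mathcal H_l(x)+A_x\rho^{-1}\psi$, and minimization over $\psi$ gives

$$
f_l(x)=\tfrac12\|\mathcal H_l(x)-y_l\|_{W_x}^2,\qquad W_x=\big(\alpha^{-2}I+A_x\rho^{-2}A_x^*\big)^{-1},
$$

with $\|v\|_W^2=\langle Wv,v\rangle$. Both $f_l$ and the minimizer $j_l(x)$ are smooth in $x$. Lemma 5.3 below gives $C_M^{-1}I\preceq W_x\preceq\alpha^2I$, so $F$ is comparable to the usual misfit.

A point $x\in\mathcal C$ is *stationary* if

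$$
F'(x)(x'-x)+\lambda\,\mathrm{TV}(x')-\lambda\,\mathrm{TV}(x)\ge0\quad\text{for all }x'\in\mathcal C .
$$

Every local minimizer is stationary.

### 4.2. The algorithm

Partition $\{1,\dots,L\}$ into subsets $\mathscr S_1,\dots,\mathscr S_S$. The method stores one field $v_l$ per illumination and updates one subset at a time.

**Algorithm 4.1.** Set $v_l=e_l$ for all $l$. For $n=1,2,\dots$:

1. Compute
$$
x_n\in\arg\min_{x\in\mathcal C}\ \frac1{2L}\sum_l\|A(xv_l)-y_l\|_{W_0}^2+\lambda\,\mathrm{TV}(x).
$$
2. Draw $s$ uniformly from $\{1,\dots,S\}$. For $l\in\mathscr S_s$, set
$$
j_l=x_nv_l-\rho^{-2}A^*W_0\big(A(x_nv_l)-y_l\big),\qquad v_l\leftarrow e_l+Gj_l .
$$

### 4.3. Discussion

Step 1 is convex. As in [1], it is a weighted proximal step for constrained TV, built from one quadratic model per subset. Only one model changes per iteration. The metric is in general dense, so this step costs more than the low-rank step in [1]. The weight $W_0$ is fixed and is diagonal in spherical harmonics.

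Freezing the total field is the idea of the Born iterative method [21]. The difference lies in Step 2, which corrects the source with the measured data. The factor $\rho^{-2}$ makes corrections expensive near the boundary. Informally, the fit is then dominated by waves that graze the outermost layer in which the image is wrong. Their path through that layer has length about $\tau^{-1/2}$, so they accumulate little phase error.

## 5. Convergence Analysis

We fix $M\ge1$ and make two assumptions.

**Assumption 5.1.** The set $\mathcal C\subset\mathcal X_h$ is closed and convex, and $\|x\|_\infty\le M$ on $\mathcal C$. There is an $x^*\in\mathcal C$ with $\|y-\mathcal H(x^*)\|_L\le\delta$.

**Assumption 5.2.** For every polynomial of degree at most $8k$, the average over $\theta_1,\dots,\theta_L$ equals the average over $\mathbb S^2$.

Such directions exist with $L=O(k^2)$ [22]. The analysis rests on two lemmas. The first bounds the forward problem uniformly in $k$.

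**Lemma 5.3.** *Let Assumption 5.2 hold, let $x\in L^\infty(\Omega)$ be real with $\|x\|_\infty\le M$, and let $k\ge k_0(M)$. Then $\|(I-xG)^{-1}\|\le C_M$. For all $f,g\in L^2(\Omega)$ and $\tau\ge1$, the total fields $u=(u_l)$ of $x$ satisfy*

$$
\|A_xf\|\le C_M\|q_1f\|, \tag{5.1}
$$

$$
\|q_\tau(gu)\|_L\le C_M\big(\tau^{-1/4}[g]_\tau+e^{-k/2}\|g\|\big). \tag{5.2}
$$

The second lemma is the main estimate. It says that, in the weighted norm, the change of the internal fields is much smaller than the linear part of the residual.

**Lemma 5.4.** *There are $\tau$ and $K$, depending only on $M$, with the following property. Let Assumptions 5.1 and 5.2 hold, let $kh\ge K$, and let $u^*$ be the total fields of $x^*$. For $w\in\mathcal X_h$ and $d\in L^2(\Omega)^L$, put*

$$
N(w,d)^2=\|\rho(d-wu^*)\|_L^2+\alpha^2\|Ad\|_L^2 .
$$

*Then*

$$
\|\rho\,Gd\|_L\le\frac{N(w,d)}{40M},\qquad \|w\|_*\le C_M\,N(w,d). \tag{5.3}
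$$

The lemmas are proved in Appendices A–D.

**Theorem 5.5.** *Take $\tau$ and $K$ from Lemma 5.4. Let Assumptions 5.1 and 5.2 hold, let $kh\ge K$, and put $\varepsilon=\alpha\delta+\sqrt{\lambda\,\mathrm{TV}(x^*)}$. There are $C_M$ and $\mu>0$, depending only on $M$, such that the following statements hold.*

1. *Every stationary point $x$ of (4.1) satisfies $\|x-x^*\|_*\le C_M\varepsilon$. In particular, $x^*$ is the only stationary point when $\delta=\lambda=0$.*

2. *If $\varepsilon\le h^2/C_M$, then (4.1) has exactly one stationary point. Moreover, for all $x\in\mathcal C$ and $0<a\le1/\mu$,*
$$
-\frac2a\min_{x'\in\mathcal C}\Big\{F'(x)(x'-x)+\frac{\|x'-x\|_*^2}{2a}+\lambda\,\mathrm{TV}(x')-\lambda\,\mathrm{TV}(x)\Big\}\ge2\mu\big(\Phi(x)-\min_{\mathcal C}\Phi\big). \tag{5.4}
$$

3. *For all $\delta,\lambda\ge0$, the iterates of Algorithm 4.1 satisfy*
$$
\mathbb E\|x_n-x^*\|_*^2\le C_M\Big[\Big(1-\frac1{2S}\Big)^n+\varepsilon^2\Big].
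$$

4. *For all $x,x'\in\mathcal C$,*
$$
C_M^{-1}\|x-x'\|_*\le\|\mathcal H(x)-\mathcal H(x')\|_L\le C_M\|x-x'\|_* .
$$

The proof is in Appendix E. Inequality (5.4) is the proximal PL inequality of [23], in the form assumed in [1]. By (3.4), the same proof gives it in the $L^2$ metric with $\mu h/C$ in place of $\mu$. Part 3 shows that exact data and $\lambda=0$ give root mean square error $\zeta$ after $O(\log(C_M/\zeta))$ passes over the data. This count is independent of $k$ and $h$, although there may be a constant times $k^3$ unknowns.

The sample itself need not be a voxel image. Suppose that $x^\dagger$ is supported on the voxels, that $\|x^\dagger\|_\infty\le M$, and that its voxel average $x^*$ lies in $\mathcal C$. The Poincaré inequality and interpolation give $\|x^\dagger-x^*\|_*\le Ch^{1/2}\|x^\dagger-x^*\|$. By (E.4) below, discretization adds at most $C_Mh^{1/2}\|x^\dagger-x^*\|$ to $\delta$.

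## 6. Conclusion

A Gaussian weight makes single-frequency LippS reconstruction globally solvable for any prescribed bound on the phase delay. The resolution is proportional to the wavelength, and neither the stability constant nor the number of passes grows with the wavenumber.

The result has three limitations. First, it concerns the reweighted objective (4.1), and makes no claim about (1.1). Second, it requires full angular coverage, so it does not cover the missing-cone experiments in [1]. Third, its constants are large. The proof takes $\tau=\exp(O(M^4))$, and $\alpha$, $K$, and the constants in Theorem 5.5 are exponential in $\tau$. The theorem therefore describes large samples with a fixed phase delay, rather than a fixed refractive-index contrast. Whether moderate weights suffice in practice remains open.

## Appendix A. Two Estimates for the Free Equation

The first lemma shows that a wave with a small far field can be cut off at small cost.

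**Lemma A.1.** *For each $d\in L^2(\Omega)$ there is a $\phi\in H^2(\mathbb R^3)$, supported in $B_8$ and equal to $Gd$ on $\Omega$, such that*

$$
\|P\phi-d\|\le C\big(\|Ad\|+e^{-k}\|d\|\big).
$$

*Proof.* Let $\mathsf j_n$ and $\mathsf h_n$ be the spherical Bessel and outgoing Hankel functions, and put $H_n(z)=z\mathsf h_n(z)$. For $t>1$, the addition theorem [19] gives

$$
t\,Gd(t\omega)=\sum_{n,m}c_{nm}H_n(kt)Y_{nm}(\omega),\qquad c_{nm}=2ik\int_\Omega d(r)\,\mathsf j_n(k|r|)\,\overline{Y_{nm}(r/|r|)}\,dr,
$$

and $\sum|c_{nm}|^2=\|Ad\|^2$. Let $t\ge6$.

By Bessel's equation, $|H_n'|^2+(1-n(n+1)/z^2)|H_n|^2$ is nondecreasing in $z$, with limit 2. For $n\le4k$ we have $n(n+1)\le18k^2$, and hence $|H_n(kt)|\le2$.

For $n>4k$, use $|\mathsf j_n(z)|\le z^n/(2n+1)!!\le(ez/2n)^n$. The finite expansion of $H_n$ gives

$$
|H_n(z)|\le\sum_{m=0}^n\frac{(n+m)!}{m!(n-m)!(2z)^m}\le(1+n/z)^n .
$$

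Consequently,

$$
|H_n(kt)|\Big(\sum_m|c_{nm}|^2\Big)^{1/2}\le2k\Big[\frac e2\Big(\frac kn+\frac1t\Big)\Big]^n\|d\|\le2k\,(0.6)^n\|d\| .
$$

Summation yields $\|Gd\|_{L^2(B_9\setminus B_6)}\le C(\|Ad\|+e^{-k}\|d\|)$. The Caccioppoli inequality gives the same bound for $k^{-1}\nabla Gd$ on $B_8\setminus B_7$. Take $\phi=\chi Gd$, where $\chi\in C_c^\infty(B_8)$ equals 1 on $B_7$. ∎

The second lemma is a Carleman estimate with a weak norm on the right. The commutator argument is classical. Norms adapted to the symbol, and their averages over directions, were used for the Calderón problem in [24].

**Lemma A.2.** *Let $\tau\ge1$, $k\ge3200\,\tau^{3/2}$, $|b|\le2$, and $\rho_{\tau,b}=e^{\tau|r-b|^2/2}$. Every $\phi\in H^2$ supported in $B_8$ satisfies*

$$
\|\rho_{\tau,b}\phi\|\le64\,\|q_\tau(\rho_{\tau,b}P\phi)\| . \tag{A.1}
$$

*If also $\|x\|_\infty\le M$ and $\sqrt\tau\ge128M$, then*

$$
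\|\rho_{\tau,b}\phi\|\le128\,\|q_\tau(\rho_{\tau,b}(P-x)\phi)\| . \tag{A.2}
$$

*Proof.* By density we may take $\phi$ smooth. Translate $b$ to the origin, so that $v=\rho\phi$ is supported in $B_{10}$. Then

$$
\rho P\phi=(P+J)v-\frac{\tau^2|r|^2}{2k}v,\qquad J=\frac\tau k\Big(r\cdot\nabla+\frac32\Big).
$$

The operator $J$ is skew-symmetric, and $[P,J]=\tau(1+2P/k)$. For a Schwartz function $\psi$, it follows that

$$
\|(P+J)\psi\|^2\ge\|P\psi\|^2+\tau\|\psi\|^2-\frac{2\tau}k\|P\psi\|\|\psi\|\ge\frac14\|q_\tau^{-1}\psi\|^2 .
$$

Take $\psi=Zv$ with $Z=(P+8i\sqrt\tau)^{-1}$. We have $(P+J)\psi=Z(P+J)v+Z[P,J]\psi$, and

$$
\|Z[P,J]\psi\|\le\Big(\frac{\sqrt\tau}8+\frac{2\tau}k\Big)\|\psi\|\le\frac14\|q_\tau^{-1}\psi\| .
$$

Therefore

$$
\|v\|\le8\|q_\tau^{-1}\psi\|\le32\|q_\tau(P+J)v\|\le32\|q_\tau(\rho P\phi)\|+1600\,\tau^{3/2}k^{-1}\|v\| .
$$

This proves (A.1). Since $\|q_\tau\|\le\tau^{-1/2}$, (A.2) follows. ∎

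## Appendix B. Proof of Lemma 5.3

**Uniform invertibility.** Suppose $d-xGd=f$, and take $\phi$ from Lemma A.1. Then

$$
(P-x)\phi=f+z,\qquad \|z\|\le C\big(\|Ad\|+e^{-k}\|d\|\big), \tag{B.1}
$$

with $z$ supported in $B_8$. Estimate (A.2), with parameter $(128M)^2$, gives

$$
\|Gd\|\le C_M\big(\|f\|+\|Ad\|+e^{-k}\|d\|\big).
$$

Since $x$ is real, (3.1) gives $\|Ad\|^2=2\,\mathrm{Im}\langle Gd,f\rangle\le2\|Gd\|\|f\|$. Also $\|d\|\le\|f\|+M\|Gd\|$. For large $k$ these inequalities imply $\|d\|\le C_M\|f\|$, and the Fredholm alternative gives invertibility.

By transposition, $(I-Gx)^{-1}$ has the same bound. Since $G$ maps $L^2(\Omega)$ to $L^\infty(\Omega)$ with norm at most $Ck$, we also obtain

$$
\|(I-Gx)^{-1}\|_{L^\infty\to L^\infty}\le C_Mk . \tag{B.2}
$$

**Proof of (5.1).** Let $\psi=G^*z$ or $\psi=A^*z$, with $\|z\|=1$, regarded as a function on $\mathbb R^3$. By (3.2) and the dual of (3.3), the functions $\psi$, $k^{-1}\nabla\psi$, and $P\psi$ have norm at most $C$ on $B_2$. Let $\chi\in C_c^\infty(B_2)$ equal 1 on $\Omega$. Then $\|q_1^{-1}(\chi\psi)\|\le C$, so $|\langle f,\psi\rangle|\le C\|q_1f\|$. Thus $\|Af\|+\|Gf\|\le C\|q_1f\|$. Now use $A_xf=Af+A(I-xG)^{-1}xGf$.

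**Passage to finitely many illuminations.** For every bounded linear map $T$ from $L^2(\Omega)$ to a Hilbert space,

$$
\Big|\,\|T(gu)\|_L^2-\frac1{4\pi}\int_{\mathbb S^2}\|T(gu_\theta)\|^2d\theta\,\Big|\le C_Me^{-k}\|T\|^2\|g\|^2 . \tag{B.3}
$$

Indeed, replace $e^{ik\theta\cdot r}$ by its Taylor polynomial of degree $\lfloor4k\rfloor$ in the formula $u_\theta=(I-Gx)^{-1}e_\theta$. The integrand becomes a polynomial in $\theta$ of degree at most $8k$, for which the two averages agree. The Taylor remainder on $\Omega$ is at most $(e/4)^{4k}\le e^{-3k/2}$. Together with (B.2), this proves (B.3).

**Proof of (5.2).** Apply (3.1) and (5.1) to $f=ge^{-i\xi\cdot r}$. This gives

$$
\int|\widehat{gu_\theta}(\xi)|^2d\theta\le\frac{C_M}{k^2}\int q_1^2(\eta-\xi)|\hat g(\eta)|^2d\eta,
$$

and hence

$$
\int\|q_\tau(gu_\theta)\|^2d\theta\le\frac{C_M}{k^2}\int(q_\tau^2*q_1^2)\,|\hat g|^2\,d\eta .
$$

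To bound the convolution, use the coordinates $t=|\xi|$ and $t'=|\eta-\xi|$. The volume element is $2\pi|\eta|^{-1}tt'\,dt\,dt'$, and $t\,dt=k\,dp$. Thus

$$
(q_\tau^2*q_1^2)(\eta)\le\frac{2\pi k^2}{|\eta|}\int_{\mathbb R}\frac{dp}{\tau+p^2}\int_{\mathbb R}\frac{dp'}{1+p'^2}\le\frac{Ck^2}{\sqrt\tau\,|\eta|}.
$$

The convolution is also at most $\tau^{-1}\int q_1^2\,d\xi\le Ck^2/\tau$. It is therefore at most $Ck^2\tau^{-1/2}m_\tau$. Finally, apply (B.3) with $T=q_\tau$. ∎

## Appendix C. A Lower Bound from Grazing Waves

We now show that wave packets tangent to spheres about the origin detect the image, whatever the medium. The use of tangent directions is inspired by the local X-ray inversion of Uhlmann and Vasy [25].

For a Schwartz function $\beta$, set

$$
\beta_b(r)=\tau^{3/4}\beta\big(\sqrt\tau(r-b)\big),\qquad V_\beta g(b,\eta)=\widehat{\beta_bg}(\eta).
$$

Write $\gamma(r)=e^{-|r|^2/2}$ and $V=V_\gamma$. A *cell* centered at $(b_0,\eta_0)$ is the set where $|b-b_0|\le\tau^{-1/2}$ and $|\eta-\eta_0|\le\tau^{1/2}$.

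Let $m$ be either $1$ or $m_\tau$. In both cases $m(\eta)\le m(\eta')(1+|\eta-\eta'|/\sqrt\tau)$. Plancherel's theorem in $b$ therefore gives

$$
C^{-1}\int m|\hat g|^2\,d\eta\le\iint m(\eta)|Vg|^2\,db\,d\eta\le C\int m|\hat g|^2\,d\eta . \tag{C.1}
$$

We need a standard inequality of large sieve type; compare [26].

**Lemma C.1.** *Suppose that a measure $\Lambda$ gives mass at most $\kappa\,m(\eta_0)$ to every cell centered at $(b_0,\eta_0)$. Then*

$$
\int|V_\beta g|^2d\Lambda\le C_\beta\,\kappa\int m|\hat g|^2\,d\eta,
$$

*where $C_\beta^{1/2}$ is bounded by a fixed Schwartz seminorm of $\beta$.*

*Proof.* The change-of-window inequality [27, Lemma 11.3.3] gives $|V_\beta g|\le C_\beta^{1/2}\,|Vg|*E$, where

$$
E(b,\eta)=\big(1+\sqrt\tau|b|+|\eta|/\sqrt\tau\big)^{-8}.
$$

Since $\int E=C$, the Cauchy–Schwarz inequality gives $|V_\beta g|^2\le C_\beta|Vg|^2*E$. Summation over cells gives $(E*\Lambda)(b,\eta)\le C\kappa\,m(\eta)$. Apply (C.1). ∎

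The next lemma says that the medium cannot suppress the radiation of a small source. It is essential that its constants do not depend on $\tau$.

**Lemma C.2.** *Let $0<\epsilon<1$, and let $x$ be as in Lemma 5.3. Suppose that $\tau\ge\tau_0(M,\epsilon)$ and $k\ge k_0(M,\epsilon,\tau)$. There are windows $\beta^0,\dots,\beta^4$, depending only on $M,\epsilon,\tau$ and lying in a fixed bounded subset of the Schwartz space, such that*

$$
\|Af\|\le C_{M,\epsilon}\big(\|A_xf\|+e^{-k}\|f\|\big)+\epsilon\sum_{i=0}^4\|q_\tau(\beta^i_b\psi)\| \tag{C.2}
$$

*whenever $|b|\le2$, $\psi\in L^2(\Omega)$, and $f=\gamma_b\psi$.*

*Proof.* We use a second Carleman parameter $\sigma\ge(128M)^2$, to be chosen from $M$ and $\epsilon$, and assume $\tau\ge2\sigma$. Let $d=(I-xG)^{-1}f$, so that $Ad=A_xf$, and take $\phi,z$ as in (B.1). Since $\phi$ has compact support, $AP\phi=0$. Hence $Af=-A(x\phi)-Az$. By (3.3), the bound $|r-b|\rho_{\sigma,b}^{-1}\le\sigma^{-1/2}$, and (A.2),

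$$
\|Af\|\le CM\sigma^{-1/4}\|\rho_{\sigma,b}\phi\|+C\|z\|\le CM\sigma^{-1/4}\|q_\sigma(\rho_{\sigma,b}f)\|+C_\sigma\|z\| . \tag{C.3}
$$

Set $\beta^0=\gamma$, $\beta^i=r_i\gamma$ for $i=1,2,3$, and

$$
\beta^4=\frac\tau\sigma\big(e^{\sigma|r|^2/(2\tau)}-1\big)\gamma=\frac{|r|^2}2\int_0^1e^{-(1-t\sigma/\tau)|r|^2/2}dt .
$$

These windows are uniformly bounded in the Schwartz space. We have $\rho_{\sigma,b}f=f+(\sigma/\tau)\beta^4_b\psi$ and $q_\sigma\le\sqrt{\tau/\sigma}\,q_\tau$. Therefore

$$
\|q_\sigma(\rho_{\sigma,b}f)\|\le\|q_\sigma f\|+\|q_\tau(\beta_b^4\psi)\| . \tag{C.4}
$$

To estimate $\|q_\sigma f\|$, let $I=[k-\sqrt\tau,k+\sqrt\tau]$. Since $|p(\xi)|\ge\big||\xi|-k\big|/2$, we have $q_\sigma\le Cq_\tau$ where $|\xi|\notin I$. On each ray, put $a(t)=e^{itb\cdot\omega}\hat f(t\omega)$. Hardy's inequality, applied to $a-a(k)$ on both sides of $k$, gives

$$
\int_I\frac{|a(t)|^2}{\sigma+(t-k)^2}dt\le\frac{2\pi}{\sqrt\sigma}|a(k)|^2+8\int_I|a'(t)|^2dt .
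$$

Here $|a'(t)|^2\le\tau^{-1}\sum_{i=1}^3|\widehat{\beta_b^i\psi}(t\omega)|^2$. On $I$ we have $k/2\le t\le2k$ and $\tau^{-1}\le Cq_\tau^2(t\omega)$. Multiplying by $k^2$ and integrating over $\omega$, we obtain

$$
\|q_\sigma f\|\le C\sigma^{-1/4}\|Af\|+C\sum_{i=0}^3\|q_\tau(\beta_b^i\psi)\| . \tag{C.5}
$$

Insert (C.4) and (C.5) into (C.3), and take $\sigma=(C'M/\epsilon)^4$ with $C'$ a large absolute constant. The multiple of $\|Af\|$ on the right is then absorbed. The bound on $z$ in (B.1), with $\|d\|\le C_M\|f\|$, completes the proof. ∎

Let $\Sigma=\{(b,\omega):\omega\in\mathbb S^2,\ b\cdot\omega=0,\ |b|\le2\}$. Give it the measure $d\nu=db\,d\omega$, where $db$ is area on $\omega^\perp$. Define

$$
\mathcal Tf(b,\omega)=k\,Vf(b,k\omega),\qquad(b,\omega)\in\Sigma .
$$

The image of $k^2\nu$ under $(b,\omega)\mapsto(b,k\omega)$ gives each cell mass at most $Ck^2\cdot\tau^{-1}\cdot\tau/k^2=C$. By Lemma C.1,

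$$
\|\mathcal T\|_{L^2(\mathbb R^3)\to L^2(\nu)}\le C . \tag{C.6}
$$

**Lemma C.3.** *In the setting of Lemma 5.3, let $\tau\ge\tau_0(M)$ and $k\ge k_0(M,\tau)$. Then, for every $g\in L^2(\Omega)$,*

$$
[g]_\tau\le C_M\|\mathcal T(gu)\|_L+C_{M,\tau}\,k^{-1/2}\|g\| .
$$

*Proof.* We apply (C.2) with $\psi=ge^{-ik\omega\cdot r}$, square, and integrate over $\Sigma$. Write $f_{b,\omega}=\gamma_b\psi$.

*The left-hand side.* We have $Af_{b,\omega}(\theta)=\frac k{2\pi}Vg(b,k\omega+k\theta)$. As a measure on $\mathbb R^3\times\mathbb S^2$, $\nu$ is $\delta_0(b\cdot\omega)\,db\,d\omega$, where $\delta_0$ is the Dirac measure. For $\eta=k\omega+k\theta$, we have $k^2d\theta=\delta_0(|\eta|^2/(2k)-\omega\cdot\eta)\,d\eta$. Integration over $\omega$ yields

$$
4\pi^2\int_\Sigma\|Af_{b,\omega}\|^2d\nu=\iint_U\frac{2\,|Vg(b,\eta)|^2\,db\,d\eta}{|b|\sqrt{|\eta_\perp|^2-|\eta|^4/(4k^2)}}\ge\iint_Um_\tau|Vg|^2\,db\,d\eta .
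$$

Here $\eta_\perp$ is the component of $\eta$ orthogonal to $b$, and

$$
U=\{|b|\le2,\ |\eta_\perp|>|\eta|^2/(2k)\}.
$$

By (C.1), the integral of $m_\tau|Vg|^2$ over $\mathbb R^6$ is at least $c_0[g]_\tau^2$, with $c_0>0$ absolute. We split the complement of $U$ into three parts.

- Where $|b|>2$, the support of $g$ gives $Vg=V_\beta g$ for $\beta=(1-\chi(\cdot/\sqrt\tau))\gamma$. Here $\chi\in C_c^\infty(B_1)$ equals 1 near the origin. This window tends to zero in the Schwartz space as $\tau\to\infty$. By Lemma C.1, this part contributes at most $c_0[g]_\tau^2/4$ for large $\tau$.
- The part where $|\eta|>\epsilon k/\sqrt\tau$ contributes at most $C\sqrt\tau(\epsilon k)^{-1}\|g\|^2$, by (C.1) with $m=1$.
- In the remaining part, $\mathrm{dist}(b,\mathbb R\eta)=|b||\eta_\perp|/|\eta|\le\epsilon/\sqrt\tau$. This set meets each cell in volume at most $C\epsilon^2$. By Lemma C.1, it contributes at most $C\epsilon^2[g]_\tau^2$.

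For $\epsilon$ below an absolute constant, we conclude that

$$
4\pi^2\int_\Sigma\|Af_{b,\omega}\|^2d\nu\ge\frac{c_0}2[g]_\tau^2-\frac{C\sqrt\tau}{\epsilon k}\|g\|^2 . \tag{C.7}
$$

*The window terms.* For each $\beta=\beta^i$,

$$
\int_\Sigma\|q_\tau(\beta_b\psi)\|^2d\nu=C\int_\Sigma\int q_\tau^2(\eta-k\omega)\,|V_\beta g(b,\eta)|^2\,d\eta\,d\nu .
$$

Since $p(\eta-k\omega)=|\eta|^2/(2k)-\omega\cdot\eta$, we have $\int q_\tau^2(\eta-k\omega)\,d\omega\le C\tau^{-1/2}m_\tau(\eta)$. The measure induced on $(b,\eta)$ thus gives a cell mass at most

$$
C\tau^{-1}\cdot\tau^{3/2}\cdot\tau^{-1/2}m_\tau(\eta_0)=Cm_\tau(\eta_0).
$$

By Lemma C.1, the window terms in (C.2) contribute at most $C\epsilon^2[g]_\tau^2$. We fix an absolute $\epsilon$ so small that they are absorbed by (C.7).

*The remaining terms.* By (3.1), $2\pi A_xf_{b,\omega}(-\theta)=\mathcal T(gu_\theta)(b,\omega)$. Also $\int_\Sigma\|f_{b,\omega}\|^2d\nu\le C_\tau\|g\|^2$. Hence

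$$
[g]_\tau^2\le C_M\int\|\mathcal T(gu_\theta)\|^2d\theta+C_{M,\tau}\,k^{-1}\|g\|^2 .
$$

The lemma follows from (B.3) and (C.6). ∎

## Appendix D. Proof of Lemma 5.4

Fix $\tau\ge\tau_0(M)$. We write $o(1)$ for quantities that tend to zero as $kh\to\infty$, uniformly in everything except $M$ and $\tau$. Since $h\le1$, the limit also forces $k\to\infty$.

Put $g=\rho w$ and $N=N(w,d)$. Multiplication by $\rho^{-1}$ is bounded on $H^{-1/2}$, so (3.4) gives

$$
\|w\|_*\le C_\tau[g]_\tau,\qquad k^{-1/2}\|g\|\le C_\tau(kh)^{-1/2}[g]_\tau=o(1)[g]_\tau . \tag{D.1}
$$

Apply Lemma A.1 to each $d_l$ to obtain $\phi_l$. Then

$$
\rho P\phi_l=gu_l^*+z_l,\qquad z_l=\rho(d_l-wu_l^*)+\rho(P\phi_l-d_l). \tag{D.2}
$$

On $B_8$ we have $1\le\rho\le\alpha$. By (B.2), $\|d\|_L\le N+C_Mk\|g\|$. For large $kh$, it follows that

$$
\|z\|_L\le CN+o(1)[g]_\tau . \tag{D.3}
$$

First, apply (A.1) to (D.2), and use (5.2), (D.1), and (D.3). This gives

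$$
\|\rho\phi\|_L\le\big(C_M\tau^{-1/4}+o(1)\big)[g]_\tau+C\tau^{-1/2}N . \tag{D.4}
$$

Next, let $(b,\omega)\in\Sigma$. The function $\gamma_b\,\rho\,e^{-ik\omega\cdot r}$ is a constant multiple of $e^{(\tau b-ik\omega)\cdot r}$. Since $b\cdot\omega=0$, the operator $P$ multiplies it by $-\tau^2|b|^2/(2k)$. Integration by parts therefore gives

$$
\mathcal T(\rho P\phi_l)(b,\omega)=-\frac{\tau^2|b|^2}{2k}\,\mathcal T(\rho\phi_l)(b,\omega).
$$

By (D.2) and (C.6), $\|\mathcal T(gu^*)\|_L\le C\|z\|_L+o(1)\|\rho\phi\|_L$. Lemma C.3 now yields

$$
[g]_\tau\le C_MN+o(1)\big([g]_\tau+\|\rho\phi\|_L\big). \tag{D.5}
$$

For large $kh$, (D.4) and (D.5) imply

$$
[g]_\tau\le C_MN,\qquad\|\rho\phi\|_L\le C_M\tau^{-1/4}N,
$$

with $C_M$ independent of $\tau$. Choose $\tau$ so that $C_M\tau^{-1/4}\le1/(40M)$, and then choose $K$. Since $\phi_l=Gd_l$ on $\Omega$, these bounds and (D.1) prove (5.3). ∎

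## Appendix E. Proof of Theorem 5.5

For $z=(x,j)\in\mathcal C\times L^2(\Omega)^L$, define the residual and its linear part by

$$
\mathcal R(z)=\big(\rho(j_l-x(e_l+Gj_l)),\ \alpha(Aj_l-y_l)\big)_l,\qquad \mathcal L(w,d)=\big(\rho(d-wu^*),\ \alpha Ad\big).
$$

We use the real inner product averaged over $l$, so that $\|\mathcal L(w,d)\|_L=N(w,d)$. Put $z^*=(x^*,x^*u^*)$. Then $\|\mathcal R(z^*)\|_L\le\alpha\delta$.

Let $z=(x,j(x))$, so that $F(x)=\frac12\|\mathcal R(z)\|_L^2$. Let $\bar z=(\bar x,\bar\jmath)$ be a second point, and write

$$
z-\bar z=(w,d),\qquad\bar z-z^*=(\bar w,\bar d),\qquad N=N(w,d).
$$

Direct expansion gives

$$
D:=\mathcal R(z)-\mathcal R(\bar z)=\mathcal L(w,d)-\big(\rho\,xGd+\rho\,wG\bar d,\ 0\big). \tag{E.1}
$$

Since $\mathcal R$ is quadratic, $\mathcal R'(z)(w,d)=D+Q$ with $Q=(-\rho\,wGd,\,0)$. The derivative of $\|\mathcal R\|_L^2$ in $j$ vanishes at $j(x)$, so

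$$
F'(x)w=\langle\mathcal R(\bar z)+D,\ D+Q\rangle . \tag{E.2}
$$

Lemma 5.4 gives $\|\rho\,xGd\|_L\le N/40$ and $\|Q\|_L\le N/20$.

**Part 1.** Take $\bar z=z^*$. Then $\bar d=0$, and $\|D\|_L$ differs from $N$ by at most $N/40$. If $x$ is stationary, (E.2) gives

$$
\lambda\,\mathrm{TV}(x^*)\ge F'(x)w\ge\tfrac12N^2-2\alpha\delta N .
$$

Thus $N\le4\varepsilon$, and (5.3) proves the claim.

**Part 2.** Since $\mathcal C$ is compact, $\Phi$ has a global minimizer $\bar x$. Take $\bar z=(\bar x,j(\bar x))$. The proof of Part 1 gives $N(\bar w,\bar d)\le4\varepsilon$. Also $\|\mathcal R(\bar z)\|_L^2\le2\Phi(x^*)\le2\varepsilon^2$.

For any $x\in\mathcal C$, (3.4) and (5.3) give $\|w\|_\infty\le C_Mh^{-2}N$. If $\varepsilon/h^2$ is small enough in terms of $M$, then

$$
\|\rho\,wG\bar d\|_L\le N/40,\qquad|\langle\mathcal R(\bar z),Q\rangle|\le N^2/20 .
$$

In particular, $0.95N\le\|D\|_L\le1.05N$. By (E.2) and (5.3), there is a $\mu=\mu(M)>0$ such that

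$$
F(\bar x)-F(x)-F'(x)(\bar x-x)=\tfrac12\|D\|_L^2+\langle\mathcal R(\bar z)+D,Q\rangle\ge\tfrac13N^2\ge\tfrac\mu2\|x-\bar x\|_*^2 . \tag{E.3}
$$

If $x$ is stationary, (E.3) gives $\Phi(\bar x)\ge\Phi(x)+\frac\mu2\|x-\bar x\|_*^2$, so $x=\bar x$.

For (5.4), take $x'=x+a\mu(\bar x-x)\in\mathcal C$. By the convexity of TV and (E.3), the expression in braces is at most $a\mu(\Phi(\bar x)-\Phi(x))$.

**Part 3.** The argument is a Carleman contraction, in the spirit of [15]. Let $\Delta_n=\|\rho(v-u^*)\|_L$ for the fields stored after iteration $n$. Lemma 5.3 gives $\Delta_0\le C_M$.

At iteration $n$, define $j_l$ by the formula in Step 2 for every $l$, although only one subset is computed. The elimination in Section 4.1 shows that $(x_n,j)$ minimizes

$$
\tfrac12\|\rho(j-xv)\|_L^2+\tfrac{\alpha^2}2\|Aj-y\|_L^2+\lambda\,\mathrm{TV}(x)
$$

over $\mathcal C\times L^2(\Omega)^L$. At any feasible point $(x,j)=z^*+(w,d)$, the residual of this problem is

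$$
\mathcal L(w,d)-\big(\rho\,x(v-u^*),\ \alpha(y-\mathcal H(x^*))\big).
$$

The subtracted vector has norm at most $\beta=M\Delta_{n-1}+\alpha\delta$. Comparing the minimizer with $z^*$, we find that it satisfies

$$
N_n:=N(w,d)\le\beta+\sqrt{\beta^2+2\lambda\,\mathrm{TV}(x^*)}\le2M\Delta_{n-1}+2\varepsilon .
$$

An updated field has error $v_l-u_l^*=Gd_l$, and each field is updated with probability $1/S$. By (5.3),

$$
\mathbb E[\Delta_n^2\mid\text{past}]=\Big(1-\frac1S\Big)\Delta_{n-1}^2+\frac1S\|\rho\,Gd\|_L^2\le\Big(1-\frac1{2S}\Big)\Delta_{n-1}^2+\frac{\varepsilon^2}{2S}.
$$

Hence $\mathbb E\Delta_n^2\le(1-\frac1{2S})^n\Delta_0^2+\varepsilon^2$. The claim follows from $\|x_n-x^*\|_*\le C_MN_n$.

**Part 4.** Let $u$ and $u'$ be the total fields of $x$ and $x'$. Put $w=x-x'$ and $d=xu-x'u'$. Then $d-wu'=xGd$ and $Ad=\mathcal H(x)-\mathcal H(x')$.

Lemma 5.4 does not involve the data, so it applies with $x'$ in place of $x^*$. It gives $N\le N/40+\alpha\|Ad\|_L$, which proves the lower bound.

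For the upper bound, note that $Ad=A_x(wu')$. By (5.1) and (5.2) with $\tau=1$,

$$
\|\mathcal H(x)-\mathcal H(x')\|_L\le C_M\big(\|w\|_*+e^{-k/2}\|w\|\big). \tag{E.4}
$$

This holds for all real $x,x'$ bounded by $M$. For voxel images, (3.4) absorbs the last term. ∎
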